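# Nonparametric Sequential Prediction Against the Best Deep Kernel in Hindsight: A Sharp Mixing Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel strategies for stationary processes are sensitive to the kernel, so one would like to predict as well as the best kernel in hindsight, over all real weights of a neural network. We determine the algebraic strong mixing rates that allow this. Suppose that the context window has dimension $D$ and a bounded density, that $\alpha_n\le cn^{-r}$, and that kernel predictors fall back on a default when their total weight is small. If $r>(D-1)/2$ and the loss is Lipschitz and strongly convex, a single, computationally inefficient, strategy has regret $O(T^{1-\gamma})$ against all kernels of any fixed architecture built from arithmetic, comparisons and exponentials. The exponent $\gamma>0$ depends only on $r$ and $D$. The same strategy is asymptotically optimal for every stationary and ergodic process. If $D\ge2$, $r\le(D-1)/2$ and $c$ is large enough, the minimax regret for squared loss is linear, already against rank-one Mahalanobis kernels. Under algebraic $\beta$-mixing, every $r>0$ suffices.

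## 1 Introduction

In nonparametric sequential prediction, a learner forecasts a stationary and ergodic process one step at a time. Algoet (1994) identified the smallest achievable long-run loss $\mathcal V^*$. Kernel strategies attain it by combining countably many experts, each of which looks for past windows resembling the current one (Györfi et al., 2006; Biau et al., 2010). On finite samples, the notion of resemblance matters a great deal (Li et al., 2011).

Uziel (2020) therefore proposed to learn the kernel with a deep network. Working with algebraically $\alpha$-mixing processes with a bounded density, he set two goals: sublinear regret against the best kernel in hindsight, and convergence to $\mathcal V^*$. His regret bound compares the learner with the finitely many kernel experts that his networks maintain. It leaves open whether one can compete with the best kernel that a network could represent.

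Existing tools do not settle this question. Worst-case regret bounds (Rakhlin and Sridharan, 2014) fail for these classes, as our lower bound shows. Smoothed analysis (Haghtalab et al., 2021; Block et al., 2022) bounds the density of each observation given the entire past, whereas here only a marginal density is bounded. Dispersion (Balcan et al., 2018) assumes that the discontinuities of the losses are spread out in parameter space, which would have to be proved. Uniform laws for dependent data (Yu, 1994; Adams and Nobel, 2010) concern fixed functions of an observation, but a kernel expert remembers the whole sample. Kuzborskij and Cesa-Bianchi (2017) learn a metric online from i.i.d. data, and compete with the regression function.

We show that the answer changes at the mixing exponent

$$r=\frac{D-1}{2},$$

where $D$ is the dimension of the window. We assume a bounded window density, and kernel experts that use a default when they find too little weight. Above the threshold, both goals can be met for every Lipschitz, strongly convex loss, against all weights of any standard architecture (Theorem 1). The size of the network affects only the constant in the bound. At and below the threshold, for $D\ge2$, squared loss and a large enough mixing constant, the minimax regret is linear (Theorem 2). There is even a single process, mixing at every exponent below the threshold, on which the best Mahalanobis kernel in hindsight beats $\mathcal V^*$ by a fixed margin infinitely often. A backtest on this process reports a performance that no strategy can attain.

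Section 2 sets up the game and the two goals. Section 3 presents the strategy and proves its guarantee. Section 4 constructs the processes for the lower bound.

## 2 Problem formulation

Let $(X_t)_{t\in\mathbb Z}$ be a stationary process in $\mathcal X=[0,1]^d$. At round $t\ge1$ the learner, having seen $X_1^{t-1}$, chooses $y_t$ in a compact convex Euclidean set $\mathcal Y$ and suffers $l(y_t,X_t)$. The loss is continuous, and it is Lipschitz and strongly convex in $y$, uniformly in $x$. If the process is ergodic, every strategy satisfies (Algoet, 1994)

$$\liminf_{T\to\infty}\frac1T\sum_{t=1}^Tl(y_t,X_t)\ \ge\ \mathcal V^*\triangleq\mathbb E\Big[\min_{y\in\mathcal Y}\mathbb E\big[l(y,X_0)\mid X_{-\infty}^{-1}\big]\Big]\quad\text{a.s.}\tag{1}$$

For a window length $k$, put $W_t=X_{t-k}^{t-1}\in[0,1]^D$, where $D=kd$.

**Definition 1 (Mixing classes).** *Let $\alpha_n$ be the supremum of $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over $A\in\sigma(X_{-\infty}^0)$ and $B\in\sigma(X_n^\infty)$. Let $\beta_n\ge\alpha_n$ be the total variation distance between the joint law of $(X_{-\infty}^0,X_n^\infty)$ and the product of its marginals. The class $\mathcal P_\alpha(r,c)$ consists of the stationary processes for which $\alpha_n\le cn^{-r}$ for all $n\ge1$ and $W_t$ has a density bounded by $c$. The class $\mathcal P_\beta(r,c)$ is defined in the same way with $\beta_n$.*

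### 2.1 Kernel experts and kernel classes

A kernel is a Borel function $K:[0,1]^D\times[0,1]^D\to[0,1]$. Fix $\omega_\circ\in(0,1]$, and let $x_\circ$ be the centre of $\mathcal X$. For nonnegative weights $\omega=(\omega_s)_{k<s<t}$, define

$$\Phi_t(\omega)\triangleq\arg\min_{y\in\mathcal Y}\Big\{\sum_s\omega_s\,l(y,X_s)+\Big(\omega_\circ-\sum_s\omega_s\Big)_+l(y,x_\circ)\Big\}.\tag{2}$$

The expert of $K$ predicts $y_t^K=\Phi_t(\omega)$ with $\omega_s=K(W_s,W_t)$. This is the usual kernel expert whenever the total weight is at least $\omega_\circ$. For a $\{0,1\}$-valued kernel, the second term only supplies a default when there are no neighbours.

**Definition 2 (Tame class).** *A set or function is tame if it is first-order definable over $\mathbb R$ from real constants, $+$, $\times$, $<$ and $\exp$. A family indexed by a finite-dimensional parameter is tame if it is jointly tame in the parameter and the argument.*

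The main example is the class of deep kernels

$$K_\theta(w,w')=\kappa\big(\|\psi_\theta(w)-\psi_\theta(w')\|\big).$$

Here $\psi_\theta$ is a network of fixed architecture with ReLU, sigmoid or softmax layers, $\theta$ ranges over all real weights, and $\kappa$ is, for instance, the window profile $1\{u\le1\}$ or the Gaussian profile.

We use three consequences of Wilkie's (1996) theorem that this structure is o-minimal (see van den Dries, 1998).

- **(F1)** Tame sets are Borel. Boolean operations, projections, suprema and infima preserve tameness. A point can be chosen tamely from each nonempty member of a tame family.
- **(F2)** The members of a tame family have a uniformly bounded number of connected components.
- **(F3)** A tame family has finite VC dimension. Hence it cuts at most $Cn^C$ subsets from $n$ points. Also, for every probability measure and every $\zeta\in(0,1)$, some set of at most $C\zeta^{-2}$ points meets all members of measure greater than $\zeta$ (Haussler and Welzl, 1987).

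Suprema over $\theta$ below are suprema of Borel functions, and so are universally measurable. Following Uziel (2020), we consider two goals.

**Short-term goal:** sublinear growth of

$$\mathbf{Regret}(\mathcal K,T)\triangleq\sum_{t=1}^Tl(y_t,X_t)-\inf_{K\in\mathcal K}\sum_{t=1}^Tl(y_t^K,X_t).$$

**Long-term goal:** almost sure convergence of the learner's average loss to $\mathcal V^*$.

## 3 Surrogate Kernel Aggregation (SKA)

The weights are unbounded and the kernels may be discontinuous, so we do not discretize $\theta$. Instead, SKA approximates the matrix $K_\theta(W_s,W_t)$ piece by piece, from short lists that are known before they are needed.

Fix $k$, a tame class $\mathcal K=\{K_\theta\}$, a number $\varepsilon\in(0,1/20]$, and a horizon $T$ that is a power of two. Write $[x]$ for the largest power of two not exceeding $x$, and put $n_0=[T^\varepsilon]$. In this section, constants $C$ may depend on $k,d,l,\omega_\circ,\mathcal K,\varepsilon,r,c$, but not on $T$ or on the process.

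**Splitting the past by lag.** Let $e_n(t)=n(\lceil t/n\rceil-2)$. The times $s\in(e_{n_0}(t),t)$ are *recent*; their lags are less than $2n_0$. Every other time $s\in(k,t)$ lies in exactly one interval $(e_{2n}(t),e_n(t)]$ with $n\in\{n_0,2n_0,\dots,T\}$. This interval is the same for all $t$ in a block $J=(in,(i+1)n]$. Let $I(J)$ be its intersection with $(k,\infty)$. It has at most $2n$ elements, all at least $n$ steps before $J$.

**Tables for the distant past.** For a block $J$ of length $n$, put $m=[n^\varepsilon]$ and $G=mn$. Partition $[0,1]^D$ into $G^D$ equal cubes, called cells. For $s\in I(J)$ and a cell $Q$, take the infimum and supremum of $K_\theta(W_s,\cdot)$ on the closure of $Q$. Round them outwards to multiples of $1/G$, obtaining $K^-(s,Q)\le K^+(s,Q)$. These numbers form the *table* of $\theta$. A table is determined by polynomially many tame tests. By (F3) there are at most $Cn^C$ tables, and their list is known once $I(J)$ has been observed.

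**Representatives for the recent past.** Let $T_0=\lceil\sqrt T\rceil$. By (F3), the array

$$\big\lfloor TK_\theta(W_{t-j},W_t)\big\rfloor,\qquad T_0<t\le2T_0,\quad1\le j<2n_0,$$

takes at most $CT^C$ values as $\theta$ varies. For each value, choose a *representative* parameter $\theta'$ by (F1).

**Surrogate experts.** Order every list lexicographically, and pad it by repetition to its deterministic length bound. A *surrogate* is a choice of one position in each list. At round $t>2T_0$ it gives weight $K_{\theta'}(W_s,W_t)$ to each recent $s$. For each block $J\ni t$, it gives weight $K^-(s,Q)$ to $s\in I(J)$, where $Q$ is the cell containing $W_t$. It then predicts by (2). It uses zero weights in earlier rounds, and in all rounds if $T$ is too small for the array to be defined. Each surrogate is an online strategy, and their number $N_T$ satisfies

$$\log N_T\le C\log T+\sum_{n}\frac Tn\,C\log T\le CT^{1-\varepsilon}\log T.\tag{3}$$

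> **Algorithm 1** Surrogate Kernel Aggregation (SKA)
>
> **Input:** $k$, $\mathcal K$, $\varepsilon$
>
> **For** $T=1,2,4,\dots$
>
> 1. Give equal weight to the $N_T$ surrogates for horizon $T$.
> 2. In rounds $T/2<t\le T$, play their exponentially weighted average, with learning rate $\sqrt{(\log N_T)/T}$.

To remove the inputs, treat the real constants in the definition of a class as extra parameters, keeping those values that define a kernel. Every tame class is then contained in one of countably many. We combine the following strategies:

- Algorithm 1 for each $k$, each of these classes and each rational $\varepsilon$;
- the rules $y_t=g(W_t)$ for each $k$, with $g$ in a countable dense set of continuous maps $\mathcal X^k\to\mathcal Y$.

We use the Weak Aggregating Algorithm, whose regret against each member of a countable family is $O(\sqrt T)$ on every sequence when the loss is bounded and convex (Kalnishkan and Vyugin, 2005). We call the result *universal SKA*.

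### 3.1 Theoretical Guarantee

**Theorem 1 (SKA).** *Let $\mathcal K$ be a tame class of kernels on windows of dimension $D=kd$. Let $\mathcal P$ be either $\mathcal P_\alpha(r,c)$ with $r>(D-1)/2$, or $\mathcal P_\beta(r,c)$ with $r>0$. There is $\gamma>0$, depending only on $r$ and $D$, such that universal SKA satisfies*

$$\sup_{\mathcal P}\ \mathbb E\Big[\sup_{T\ge1}\frac{\mathbf{Regret}(\mathcal K,T)_+}{T^{1-\gamma}}\Big]<\infty.$$

*In particular, its regret is at most $O(T^{1-\gamma})$, in expectation and almost surely. Moreover, its average loss converges almost surely to $\mathcal V^*$ for every stationary and ergodic process.*

The proof uses six lemmas. The first, which also follows from Grothendieck's inequality, is the source of the square root in the threshold.

**Lemma 1 (Dehling and Philipp, 1982).** *Let $U$ and $V$ be bounded random vectors in a separable Hilbert space, whose $\sigma$-algebras have strong mixing coefficient $\alpha$. Then*

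$$|\mathbb E\langle U,V\rangle-\langle\mathbb EU,\mathbb EV\rangle|\le10\,\alpha\ \operatorname{ess\,sup}\|U\|\ \operatorname{ess\,sup}\|V\|.$$

The next lemma is a form of the delayed online-to-PAC argument of Abélès et al. (2024).

**Lemma 2.** *Let $A_1,\dots,A_B\in[-1,1]^N$ be adapted to a filtration $(\mathcal G_i)_{i\ge-1}$. Suppose that $\mathbb E\langle\pi,A_i\rangle\le\zeta$ for every $i$ and every $\mathcal G_{i-2}$-measurable probability vector $\pi$. Then*

$$\mathbb E\max_{\sigma\le N}\frac1B\sum_{i=1}^BA_i(\sigma)\le\zeta+2\sqrt{\frac{\log N}B}.$$

*Proof.* Run exponential weights separately on the odd and the even indices. This gives $\mathcal G_{i-2}$-measurable vectors $\pi_i$ with $\max_\sigma\sum_iA_i(\sigma)\le\sum_i\langle\pi_i,A_i\rangle+2\sqrt{B\log N}$ (Cesa-Bianchi and Lugosi, 2006). Take expectations. □

A set *crosses* $F$ if both it and its complement meet $F$.

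**Lemma 3.** *Each member $A$ of a tame family of subsets of $\mathbb R^D$ crosses at most $CG^{D-1}$ closed cells of the grid of side $1/G$.*

*Proof.* In each crossed cell choose a crossed face $F$ of least dimension $j\ge1$. If $j=1$, then $F$ contains a boundary point of the trace of $A$ on the line through $F$. If $j\ge2$, the relative boundary of $F$ is a connected union of uncrossed closed faces. It therefore lies entirely in $A$ or entirely outside it. So the relative interior of $F$ contains a whole component of the trace of $A$, or of its complement, on the flat through $F$.

By (F2), each grid flat contains at most $C$ chosen faces. There are $O(G^{D-j})$ grid flats of dimension $j$, and each face belongs to at most $2^D$ cells. □

The following one-sided cutting lemma uses the standard random sampling method (see Chernikov et al., 2020). We prove the version that we need.

**Lemma 4.** *Let $(R_{\theta,z})$, with $\theta\in\mathbb R^q$, be a tame family of sets. There are a constant $C$ and a tame family $\mathcal B$ with the following property. For every $z$, every probability measure $\nu$ and every $\zeta\in(0,1)$, there is a list of at most $C\zeta^{-4q}$ members of $\mathcal B$ such that each $R_{\theta,z}$ lies in a listed set of measure at most $\nu(R_{\theta,z})+\zeta$.*

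*Proof.* We use induction on $q$, the case $q=0$ being trivial. Write $\theta=(\theta',u)$ with $u\in\mathbb R$. For an interval $H$, let $R^\cup_{\theta',H}$ and $R^\cap_{\theta',H}$ be the union and intersection of the sets $R_{(\theta',u),z}$ over $u\in H$. By (F3), a set $S$ of at most $C\zeta^{-2}$ points meets every difference $R^\cup_{\theta',H}\setminus R^\cap_{\theta',H}$ of measure greater than $\zeta/2$.

For each $v$, the set $\{u:v\in R_{(\theta',u),z}\}$ has boundedly many boundary points, and they are tame functions of $(\theta',z,v)$. As $v$ ranges over $S$, they cut the line into points and open intervals. Let $H$ be the piece containing $u$. The corresponding difference misses $S$. Hence $R^\cup_{\theta',H}$ contains $R_{\theta,z}$ and exceeds its measure by at most $\zeta/2$.

As a function of $\theta'$, the piece $H$ is specified by two points of $S$ and boundedly many further choices. For each of these $C\zeta^{-4}$ specifications, the sets $R^\cup_{\theta',H(\theta')}$ form a tame family indexed by $\theta'\in\mathbb R^{q-1}$, with the two points appended to $z$. Apply the induction hypothesis to each with accuracy $\zeta/2$. □

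The last two lemmas hold on $\mathcal P_\alpha(r,c)$ for every $r>0$.

**Lemma 5.** *Let $\mathcal F$ be a tame family of functions $[0,1]^{2D}\to[0,1]$, and put $\gamma_1=\min\{1/5,\ r/(16D+2)\}$. If $J$ is an interval of $n$ times and $j+k\le\sqrt n/4$, then*

$$\mathbb E\sup_{f\in\mathcal F}\Big|\frac1n\sum_{t\in J}f(W_{t-j},W_t)-\mathbb Ef(W_{-j},W_0)\Big|\le Cn^{-\gamma_1}.$$

*Proof.* Let $V_t=(W_{t-j},W_t)$, with law $\nu$. By integrating over level sets and taking complements, it suffices to bound the upward deviation for a tame family of sets. At a cost of $1/n$, Lemma 4 replaces this family by sets $B_1,\dots,B_N$ from a fixed tame family, with $N\le Cn^C$.

Split $J$ into blocks of length $b=\lfloor\sqrt n\rfloor$; the remainder costs at most $b/n$. Let $A_i(\sigma)$ be the average of $1\{V_t\in B_\sigma\}-\nu(B_\sigma)$ over block $i$. Let $\mathcal G_i$ be generated by the observations up to the end of that block. Given a $\mathcal G_{i-2}$-measurable $\pi$, draw $\sigma$ from $\pi$ using independent randomness.

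Apply Lemma 4 again, to the law of $\sigma$ and the dual family, which associates with $v\in\mathbb R^{2D}$ the parameters of the sets containing $v$. We obtain index sets $E_1,\dots,E_L$, with $L\le C\zeta^{-8D}$, and a partition $\Delta_1,\dots,\Delta_L$ of the space such that, for $v\in\Delta_h$,

$$\{\sigma':v\in B_{\sigma'}\}\subset E_h,\qquad\mathbb P(\sigma\in E_h)\le\mathbb P(v\in B_\sigma)+\zeta.$$

These conditions depend on $v$ only through the sets that contain it, so the partition can be taken Borel. For $t$ in block $i$,

$$\mathbb P(V_t\in B_\sigma)\le\sum_h\mathbb P(V_t\in\Delta_h,\ \sigma\in E_h)\le\mathbb E\nu(B_\sigma)+\zeta+CLn^{-r/2}.$$

With $\zeta=n^{-r/(16D+2)}$, this gives $\mathbb E\langle\pi,A_i\rangle\le C\zeta$. Lemma 2 completes the proof. □

**Lemma 6.** *Let $N_Q(J)$ count the times $t\in J$ with $W_t$ in the cell $Q$. If the length $b$ of the interval $J$ is a power of two and $m\ge1$, then*

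$$\mathbb E\sum_Q\big(N_Q(J)-m\big)_+\le Cb\big(m^{-\min\{r,1\}/2}+bG^{-D}\big).$$

*Proof.* Call the sum $O(J)$. It vanishes if $|J|\le m$. If an interval of length $\ell$ has halves $L$ and $R$, then

$$O(L\cup R)\le O(L)+O(R)+\sum_Q\min\{N_Q(L),N_Q(R)\}.$$

Delete the first $\lceil\sqrt\ell\rceil$ times of $R$ to obtain $R'$. The last sum is at most $\lceil\sqrt\ell\rceil+\langle\sqrt{N(L)},\sqrt{N(R')}\rangle$. Both vectors have norm at most $\sqrt\ell$, and $\mathbb E\sqrt{N_Q}\le\mathbb EN_Q\le c\ell G^{-D}$. By Lemma 1, the expectation of the sum is at most $C\ell(\ell^{-1/2}+\ell G^{-D}+\ell^{-r/2})$. (For $\sqrt\ell<2k$ this bound is trivial.) Halve $J$ repeatedly, and sum over the dyadic lengths $m<\ell\le b$. □

*Proof of Theorem 1.* Choose a positive rational $\varepsilon\le\gamma_1/4$ such that

$$\varepsilon\le\frac{r-(D-1)/2}{r+(D+3)/2}\ \text{ for }\mathcal P_\alpha,\qquad\varepsilon\le\frac r{r+1}\ \text{ for }\mathcal P_\beta.\tag{4}$$

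We may assume that $\mathcal K$ is one of the classes used by universal SKA. For a dyadic horizon $T$, associate with $\theta$ the surrogate that selects its tables and its representative. Let $\omega^\theta_{s,t}$ be the weights of this surrogate, and put

$$\mathrm{Err}_T=\sup_\theta\sum_{t\le T}\min\Big\{1,\sum_{k<s<t}\big|K_\theta(W_s,W_t)-\omega^\theta_{s,t}\big|\Big\}.$$

The first two steps bound $\mathbb E\,\mathrm{Err}_T$, and in them we may assume that $T$ is large. The last two establish the two goals.

**First step: the distant past.** Fix a block $J$ of length $n\ge n_0$. For the table in position $\sigma$, let

$$\Gamma_\sigma(Q)=\min\Big\{1,\sum_{s\in I(J)}\big(K^+(s,Q)-K^-(s,Q)\big)\Big\}.$$

The oscillation of a function on a cell is the measure of the set of levels whose superlevel sets cross the cell. Lemma 3, together with the rounding error $2/G$ per cell, therefore gives

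$$\sum_Q\Gamma_\sigma(Q)\le CnG^{D-1}.\tag{5}$$

Split $J$ into intervals $J_1,\dots,J_m$ of length $b=n/m$. Put $V_i(Q)=\min\{N_Q(J_i),m\}$ and $A_i(\sigma)=\langle\Gamma_\sigma,V_i\rangle/b\in[0,1]$. Let $\mathcal G_i$ be generated by the observations up to time $\min J-1+ib$. All the vectors $\Gamma_\sigma$ are $\mathcal G_{-1}$-measurable.

Let $\pi$ be $\mathcal G_{i-2}$-measurable, and put $\Gamma=\sum_\sigma\pi_\sigma\Gamma_\sigma$. This vector has entries in $[0,1]$ and satisfies (5), so $\|\Gamma\|^2\le CnG^{D-1}$. Also $\|V_i\|^2\le mb$ and $\mathbb EV_i(Q)\le cbG^{-D}$. Lemma 1 yields

$$\mathbb E\langle\pi,A_i\rangle\le\frac{Cn}G+\frac{C\alpha_{b-k}}b\sqrt{nG^{D-1}\,mb}\le\frac Cm+Cm^{r+(D+1)/2}\,n^{(D-1)/2-r}.\tag{6}$$

By (4), this is at most $C/m$. This is the only use of $r>(D-1)/2$. For $\mathcal P_\beta$, the second term may be replaced by $\beta_{b-k}\le C(m/n)^r\le C/m$, because $\langle\Gamma,V_i\rangle/b$ lies in $[0,1]$ under both the joint law and the product law.

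Let $Q_t$ be the cell containing $W_t$. Then $\sum_{t\in J}\Gamma_\sigma(Q_t)\le\sum_i\big(bA_i(\sigma)+O(J_i)\big)$, with $O$ as in the proof of Lemma 6. Lemmas 2 and 6 give

$$\mathbb E\max_\sigma\frac1n\sum_{t\in J}\Gamma_\sigma(Q_t)\le C\sqrt{\frac{\log n}m}+Cm^{-\min\{r,1\}/2}\le Cn^{-\gamma_2},$$

where $\gamma_2=\varepsilon\min\{r,1\}/3$. Summing over all blocks of all lengths $n\ge n_0$, the distant past contributes at most $CT^{1-\varepsilon\gamma_2}$ to $\mathbb E\,\mathrm{Err}_T$.

**Second step: the recent past.** Fix a lag $j<2n_0$. If $\theta'$ represents $\theta$, the average of $|K_\theta-K_{\theta'}|(W_{t-j},W_t)$ over $(T_0,2T_0]$ is at most $1/T$. Apply Lemma 5 to the tame family of all functions $|K_\theta-K_{\theta'}|$, once on $(T_0,2T_0]$ and once on $(2T_0,T]$. It follows that the supremum over $\theta$ of the average on $(2T_0,T]$ has expectation at most $CT^{-\gamma_1/2}$.

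All recent lags together thus contribute at most $CT^{1+\varepsilon-\gamma_1/2}\le CT^{1-\varepsilon}$. The first $2T_0$ rounds contribute at most $C\sqrt T$. With $\gamma=\varepsilon\gamma_2/2$, we conclude that

$$\mathbb E\,\mathrm{Err}_T\le CT^{1-2\gamma}.\tag{7}$$

**Third step: the short-term goal.** Let $F$ and $F'$ be the objectives in (2) for weights $\omega$ and $\omega'$, with minimizers $y$ and $y'$. Each objective has total weight at least $\omega_\circ$, so it is strongly convex with a fixed modulus. Their difference is $C\|\omega-\omega'\|_1$-Lipschitz. Hence

$$\|y-y'\|^2\le C\big[(F-F')(y')-(F-F')(y)\big]\le C\|\omega-\omega'\|_1\|y-y'\|.$$

On any set of rounds up to $T$, the losses of $K_\theta$ and of its surrogate therefore differ by at most $C\,\mathrm{Err}_T$.

At every time in the epoch ending at $T$, exponential weights has regret at most $C\sqrt{T\log N_T}$ against all surrogates. By (3), this is at most $CT^{1-2\gamma}$. Adding the epochs and the regret of the outer aggregation gives

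$$\sup_{T\ge1}\frac{\mathbf{Regret}(\mathcal K,T)_+}{T^{1-\gamma}}\le C+C\sum_{i\ge0}2^{-i(1-\gamma)}\big(2^{i(1-2\gamma)}+\mathrm{Err}_{2^i}\big).$$

By (7), the expectation of the right side is bounded uniformly over $\mathcal P$.

**Fourth step: the long-term goal.** This step is standard. Let $y^*$ be the optimal prediction given $X_{-\infty}^{-1}$. By martingale convergence and the density of continuous functions, $y^*$ is an $L^1$ limit of rules $g(W_0)$ from our countable family. Hence $\inf_g\mathbb E\,l(g(W_0),X_0)=\mathcal V^*$. The ergodic theorem and the outer aggregation show that the upper limit of the average loss is at most $\mathcal V^*$. Inequality (1) gives the matching lower bound. □

**Remark 1.** For $\{0,1\}$-valued classes, the surrogate weights are also $\{0,1\}$-valued, so an error below one means identical weights. Strong convexity and the Lipschitz condition are then unnecessary. For such classes the proof works for any continuous convex loss, with a fixed measurable choice of minimizer in (2). This includes the logarithmic loss of portfolio selection, with price relatives bounded away from zero and infinity.

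## 4 Sharpness of the Threshold

In this section $D\ge2$, $\mathcal Y=[0,1]$ and $l(y,x)=(y-x_1)^2$. Let $\kappa:[0,\infty)\to[0,1]$ be Borel and continuous at $0$, with $\kappa(0)=1$ and $\kappa(u)\to0$ as $u\to\infty$. Consider the rank-one Mahalanobis kernels

$$\mathcal K_1=\big\{\kappa(|\theta\cdot(w-w')|):\theta\in\mathbb R^D\big\}.$$

Every fully connected ReLU architecture with biases represents these kernels, so the lower bound applies to its class as well.

**Theorem 2.** *There are constants $c_*,c_1>0$, depending only on $k$ and $d$, such that the following hold.*

*(i) For every sufficiently large $T$, some process in $\mathcal P_\alpha((D-1)/2,c_*)$ forces $\mathbb E\,\mathbf{Regret}(\mathcal K_1,T)\ge c_1T$ for every strategy.*

*(ii) There is a stationary process, with $W_t$ uniform on $[0,1]^D$ and $\alpha_n=O(n^{-r})$ for every $r<(D-1)/2$, such that*

$$\liminf_{T\to\infty}\ \inf_{K\in\mathcal K_1}\frac1T\sum_{t=1}^Tl(y_t^K,X_t)\le\mathcal V^*-c_1\quad\text{a.s.}$$

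*By (1), every strategy then has $\limsup_T\mathbf{Regret}(\mathcal K_1,T)/T\ge c_1$ almost surely.*

Thus, for squared loss, $c\ge c_*$ and any tame class containing $\mathcal K_1$, the minimax expected regret over $\mathcal P_\alpha(r,c)$ is sublinear if and only if $r>(D-1)/2$.

The process carries out a binary search for a bandwidth, as in the classical adversary for thresholds (Littlestone, 1988). Such a search needs a long memory, which mixing appears to forbid. We store this memory in pairs of windows that nearly coincide in a random direction. Either member of a pair alone is uniform, and the random direction hides the link between them, much as a seed does in the leftover hash lemma (Impagliazzo et al., 1989). Constants in this section depend only on $k$ and $d$.

### 4.1 The process

**A coupling of two phases.** Let $P$ be the orthogonal projection of $L^2[0,1)$ onto the polynomials of degree less than $D$. Let $S_hg(\varphi)=g(\varphi+h\bmod1)$, and put $\lambda=1/(3D^2)$. Define a measure $\Lambda_h$ on $[0,1)^2$ by

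$$\int f(\varphi)g(\varphi')\,d\Lambda_h=\int f\int g+\lambda\big\langle(I-P)f,\ S_h(I-P)g\big\rangle.\tag{8}$$

The Legendre expansion and the Cauchy–Schwarz inequality show that $PS_h$, $S_hP$ and $PS_hP$ have integral kernels bounded by $D^2$. So $\Lambda_h$ is the sum of two parts:

- $\lambda$ times the law of $(\varphi,\varphi+h\bmod1)$, with $\varphi$ uniform;
- a measure with density in $[0,2]$.

A pair drawn from the first part is *tied*. By (8), $\Lambda_h$ is a probability measure with uniform marginals. Moreover, given either coordinate, the other has the same moments of order less than $D$ as the uniform law.

**Keys and queries.** Let $M_t$ be i.i.d. and uniform on $\{0,1,2\}$. Call $t$ a *site* if $M_t\ne0$ and the preceding $k-1$ marks vanish. Its *span* is $[t-k,t-1]$. Distinct sites have disjoint spans.

Let $1/\delta_0$ be a large multiple of $8$. Independently of $M$, let $Z^0_t$ be i.i.d. and uniform on the grid $\delta_0\mathbb Z^d\cap[0,1)^d$. These will be the leading digits of $X_t$. Put $Y_t=1\{Z^0_{t,1}\ge7/8\}$. A site $t$ is a *query* if $M_t=1$, and a *key* if $M_t=2$ and $Y_t=1$.

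**One refinement.** The input is a process $Z$ on a grid of side $\delta$, with leading digits $Z^0$. The parameters are a large integer $T$ and a small $\eta\in(0,1/4]$. Put $p=\lceil\delta^DT\rceil$, and assume $\delta^DT\ge2$. The output is $\tilde X_t=Z_t+\delta U_t$, with $U_t\in[0,1)^d$ constructed as follows.

Each time is independently a *renewal* with probability $1/T$. Each renewal $\tau$ receives an independent direction $a$, uniform on $[0,1/(2D)]^{D-1}$. Let $\tau^-$ and $\tau^+$ be the neighbouring renewals. The *episode* of $\tau$ consists of the keys with span in $(\tau^-,\tau-k]$ and the queries with span in $(\tau,\tau^+]$. For $t>\tau$, put

$$z_t=\sum_{\tau<u<t}Y_u2^{\tau-u}+2^{\tau-t},\qquad h_t=\eta^{\,1+2^{T+1}(1-z_t)}\le\eta.\tag{9}$$

For a site $t$ of the episode, write $U_{t-k}^{t-1}=(v_t,u_t)$, where $u_t$ is the last coordinate of $U_{t-1}$. Set

$$\xi_t=u_t+a\cdot v_t\bmod1,\qquad p\,\xi_t=i_t+\varphi_t,\tag{10}$$

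with *index* $i_t\in\{0,\dots,p-1\}$ and *phase* $\varphi_t\in[0,1)$. Given $a$, the map from $(v_t,u_t)$ to $(v_t,i_t,\varphi_t)$ is a bijection that preserves the uniform law. We specify the law of the latter variables.

Draw all $v_t$ and $i_t$ independently and uniformly. The *slot* of $t$ is $(Z_{t-k}^{t-1},i_t)$. In each slot containing both keys and queries of the episode, match the last key $s$ with the first query $t$, and draw $(\varphi_s,\varphi_t)$ from $\Lambda_{h_t}$. Different matched pairs are drawn independently. All other phases, and all coordinates of $U$ outside the episodes, are independent and uniform.

Given $M$, $Z$, the renewals and the directions, the episodes are independent and have three properties.

- **(P1)** Remove an initial segment of an episode's keys and a final segment of its queries. Whatever the indices of the removed sites, the remaining sites have the law that the construction would give them on their own. Indeed, the matches among them are unchanged, and a site that loses its partner has a uniform phase. In particular, the keys alone are independent and uniform, and so are the queries alone.
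- **(P2)** Any $k$ consecutive variables $U_t$ are independent and uniform, since they cannot meet both a key and a query of one episode.
- **(P3)** The process $U$ can be generated in time order, using $Z$ only up to the current time. Every coordinate, except the coordinate $u_t$ of a query, is then a fresh uniform variable.

We will alternate refinement with rounding down to a finer grid. By induction, every process so obtained has the following properties. Together with $M$, it is a shift-equivariant function of an i.i.d. sequence, hence stationary and ergodic. By (P2), its windows are uniform given $M$. By (P3), $Z^0_t$ is independent of $M$ and the process before time $t$, taken jointly.

### 4.2 Analysis

We first show that the random direction hides the matches. The estimate is a many-point version of the classical fact that the Radon transform gains $(D-1)/2$ derivatives. Its constant does not depend on the number of points.

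**Lemma 7.** *Condition on $M$, $Z$ and the renewals. Let $S$ be an initial segment of the keys of an episode, or a final segment of its queries. Let $\mathcal O$ be generated by its direction $a$ and by $U$ on the spans of its other sites. If $g$ is a function of $U$ on the spans of $S$ and $|g|\le1$, then*

$$\mathbb E\big|\mathbb E[g\mid\mathcal O]-\mathbb Eg\big|^2\le Cp^{-(D-1)}.$$

*Proof.* Write $v,u,\xi$ for the variables indexed by $S$, and let $e(x)=e^{2\pi\mathrm ix}$. Expand $g(v,u)=\sum_{m\in\mathbb Z^S}g_m(v)e(m\cdot u)$. Let $G_a(\xi)$ be the average of $g$ over $v$ with $\xi$ fixed. Its Fourier coefficients are

$$\widehat G_a(m)=\int g_m(v)\,e\Big(-a\cdot\sum_{t\in S}m_tv_t\Big)\,dv.$$

Since $v$ is independent of $(\mathcal O,\xi)$, we have $\mathbb E[g\mid\mathcal O]=\mathbb E[G_a(\xi)\mid\mathcal O]$.

Let $\Pi$ be the orthogonal projection onto the functions of $\xi$ that, on each grid cube of side $1/p$, are polynomials of degree less than $D$ in each variable. By (P1), the indices in $S$ are uniform and independent of $\mathcal O$. Given these indices and $\mathcal O$, the phases in $S$ are independent and have the uniform moments of order less than $D$. Therefore $\mathbb E[\Pi G_a(\xi)\mid\mathcal O]=\int G_a=\mathbb Eg$. Since $\xi$ is uniform given $a$, Jensen's inequality gives

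$$\mathbb E\big|\mathbb E[g\mid\mathcal O]-\mathbb Eg\big|^2\le\mathbb E_a\|G_a-\Pi G_a\|_2^2.\tag{11}$$

The projection $\Pi$ is a product of commuting one-variable projections $\Pi_t$. For smooth $F$, Taylor's formula on intervals of length $1/p$ gives

$$\|F-\Pi F\|_2^2\le\sum_t\|F-\Pi_tF\|_2^2\le p^{-2D}\sum_t\|\partial_t^DF\|_2^2.$$

Apply this to the frequencies of $G_a$ with Euclidean norm $|m|\le p$, and use $\|I-\Pi\|\le1$ for the others. Since $\sum_tm_t^{2D}\le|m|^{2D}$,

$$\|G_a-\Pi G_a\|_2^2\le C\sum_{m\ne0}\min\{1,|m|/p\}^{2D}\,|\widehat G_a(m)|^2.\tag{12}$$

Every hyperplane section of a unit cube has volume at most $\sqrt2$ (Ball, 1986). Hence the vector $\Sigma=\sum_tm_tv_t$, whose $D-1$ coordinates are independent, has a density $\rho\le(\sqrt2/|m|)^{D-1}$. As a function of $a$, the coefficient $\widehat G_a(m)$ is the Fourier transform of $x\mapsto\mathbb E[g_m\mid\Sigma=x]\rho(x)$. By Plancherel's theorem,

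$$\mathbb E_a|\widehat G_a(m)|^2\le(2D)^{D-1}\,\|\rho\|_\infty\,\|g_m\|_2^2\le C|m|^{-(D-1)}\|g_m\|_2^2.$$

Insert this in (12) and then in (11). The claim follows from $\min\{1,|m|/p\}^{2D}|m|^{-(D-1)}\le p^{-(D-1)}$ and $\sum_m\|g_m\|_2^2\le1$. □

For $n\ge4k$, let $I^-$ and $I^+$ be the smallest intervals that contain $(-\infty,0]$ and $[n,\infty)$, respectively, and split no span. A *past function* of a process depends only on $M_{-\infty}^k$ and on the process on $I^-$. A *future function* depends only on $M_{n-k}^\infty$ and on the process on $I^+$. Both are required to be bounded by one in absolute value.

**Lemma 8.** *Let $f$ and $g$ be past and future functions of $\tilde X$. Then $f'=\mathbb E[f\mid M,Z]$ and $g'=\mathbb E[g\mid M,Z]$ are past and future functions of $Z$, and*

$$|\mathbb Efg-\mathbb Ef'g'|\le Cp^{-(D-1)/2}e^{-n/(4T)}.$$

*Proof.* Let $R$ be the set of renewals, and let $I$ be an interval that splits no span. An episode whose renewal is outside $I$ contributes only keys or only queries to $I$, and these are uniform. For a renewal in $I$, (P1) describes its contribution, and (9) involves only values $Y_u$ with $u\in I$. So the law of $U$ on $I$, given $(M,Z,R)$, depends only on the marked sites with span in $I$, on $Z$ restricted to $I$, and on $R\cap I$.

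This proves the first claim. Since $R\cap I^-$ and $R\cap I^+$ are independent given $(M,Z)$, it also gives

$$\mathbb Ef'g'=\mathbb E\big[\mathbb E[f\mid M,Z,R]\ \mathbb E[g\mid M,Z,R]\big].$$

Now condition on $(M,Z,R)$. At most two episodes have spans in both $I^-$ and $I^+$. For each of them, either its sites in $I^-$ form an initial segment of its keys, or its sites in $I^+$ form a final segment of its queries. By Lemma 7, applied with the other episodes held fixed, replacing that segment by an independent copy changes the expectation of $fg$ by at most $Cp^{-(D-1)/2}$. After these replacements, $f$ and $g$ are independent and their marginal laws are unchanged.

No such episode exists if $[k,n-k]$ contains two renewals. It contains fewer than two with probability at most $Ce^{-n/(4T)}$. □

Next we show that hindsight recovers the search. Put $\mu=3^{-k}/8$. Call $(M,Z)$ *typical* if the following hold:

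- each value of the window $Z_{t-k}^{t-1}$ occurs at most $2\delta^DT$ times in $(k,T]$;
- each value occurs at no fewer than $\mu\delta^DT/8$ keys in $(k,T/4]$;
- at least $\mu T/8$ queries in $(3T/4,T]$ have $Y_t=1$.

The three events being counted have stationary frequencies $\delta^D$, $\mu\delta^D$ and $\mu$. By the ergodic theorem, $(M,Z)$ is typical with probability tending to one as $T\to\infty$.

**Lemma 9.** *There is $c_2=c_2(k,d)\in(0,1)$ such that, for every large $T$, one can choose $\eta,\delta'>0$ with the following property. Given any typical $(M,Z)$, with conditional probability at least $c_2$ there is $K\in\mathcal K_1$ such that*

$$\sum_{t=1}^Tl(y_t^K,X_t)\le\sum_{t=1}^T\big(X_{t,1}-\tfrac12\big)^2-c_2T\tag{13}$$

*for every sequence with $X_t\in Z_t+[0,\delta]^d$ and $\|X_t-\tilde X_t\|_\infty\le\delta'$.*

*Proof.* For large $T$, with probability at least $1/10$ the interval $[1-k,T+k]$ contains exactly one renewal $\tau$, and $\tau\in(T/3,2T/3]$. Condition on such renewals and on the direction $a$ of $\tau$. Let $I$ be the smallest interval that contains $[1,T]$ and splits no span. By (P1), the other episodes contribute only independent uniform variables to $I$. Let $\tilde W_t$ denote the windows of $\tilde X$, and put

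$$h_*=h_{T+1},\qquad\theta=\frac p{\delta h_*}(a,1),\qquad\Delta_{s,t}=\theta\cdot(\tilde W_t-\tilde W_s)\quad(k<s<t\le T).$$

*Tied pairs.* For $\tau<t\le T$, the difference $z_{T+1}-z_t$ is at least $2^{-T-1}$ if $Y_t=1$, and at most $-2^{-T-1}$ if $Y_t=0$. By (9),

$$h_t/h_*\le\eta\ \text{ if }Y_t=1,\qquad h_t/h_*\ge1/\eta\ \text{ if }Y_t=0.$$

A tied pair shares a slot, so $h_*\Delta_{s,t}\in h_t+\mathbb Z$. Call it a *hit* if $Y_t=1$ and $h_*\Delta_{s,t}=h_t$. A hit has $|\Delta_{s,t}|\le\eta$. Every other tied pair has $|\Delta_{s,t}|\ge\eta^{-1/2}$.

*Other pairs.* Use (10), with this $a$, to define $\xi_t$ and $\varphi_t$ for every window in $I$. Under Lebesgue measure these $\xi_t$ are independent and uniform, because each involves a new coordinate $u_t$. The actual law of $U$ on $I$ alters only the joint law of the $\xi_t$ at the episode's sites, and keeps the conditional law given them. So the remaining $\xi_t$ are still independent, uniform, and independent of those at the sites.

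It follows that, restricted to the event that $(s,t)$ is not tied, $\varphi_t-\varphi_s\bmod1$ has density at most $2$. Modulo one, $h_*\Delta_{s,t}$ equals $\varphi_t-\varphi_s$ plus a constant determined by $Z$ and $a$. Outside an event of probability $4T^2\sqrt\eta$, every untied pair therefore has $|\Delta_{s,t}|\ge\sqrt\eta/h_*\ge\eta^{-1/2}$.

*The number of hits.* Take a query $t\in(3T/4,T]$ with $Y_t=1$. The following events occur successively with at least the stated conditional probabilities.

1. Its index satisfies $i_t\ge p/2$: probability $1/3$.
2. No earlier query of the episode shares its slot: probability $(1-1/p)^{2p}\ge1/16$.
3. Some key in $(k,T/4]$ shares its slot: probability $1-e^{-\mu/16}$. Then $t$ is matched with a key $s>k$.
4. The pair is tied and $\varphi_s+h_t<1$: probability $\lambda/2$.

On these events $\xi_s,\xi_t\ge1/2$. Since $0\le a\cdot v<1/2$, no reduction modulo one occurs in (10), and the pair is a hit.

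The expected number of hits is thus at least $3c_0T$, for some $c_0=c_0(k,d)>0$. There are at most $T$ hits, so there are at least $c_0T$ with probability at least $2c_0$. Choose $\eta$ so that $4T^2\sqrt\eta\le c_0$. With probability at least $c_0$, there are then at least $c_0T$ hits and every other pair has $|\Delta_{s,t}|\ge\eta^{-1/2}$.

*The loss.* The norm of $\theta$ has a deterministic bound. Choose $\delta'$ so that replacing $\tilde X$ by $X$ changes each $\Delta_{s,t}$ by at most $\eta$. As $\eta\to0$, the weight of a hit tends to one, and the sum of all other weights tends to zero, uniformly. So, for small $\eta$, the expert of $\theta$ predicts within $c_0/100$ of $X_{s,1}$ at each hit $(s,t)$, and within $c_0/100$ of $1/2$ in every other round.

At a hit, both $X_{s,1}$ and $X_{t,1}$ lie in $[7/8,1]$. Predicting $X_{s,1}$ instead of $1/2$ gains at least $(3/8)^2-(1/8)^2=1/8$. The total gain is at least $c_0T/8-c_0T/50\ge c_0T/10$. Take $c_2=c_0/10$. □

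*Proof of Theorem 2.* Fix $\delta_0\le c_2/2$, and put $c_1=c_2^2/4$. In both constructions below, $X_{t,1}$ is uniform and its leading digits are independent of the past. Its conditional mean is therefore within $\delta_0$ of $1/2$, and

$$\mathcal V^*\ge\tfrac1{12}-\delta_0^2.\tag{14}$$

**Part (i).** Refine $Z^0$ once, and let $X=\tilde X$. Past and future functions of $Z^0$ are independent. Since $p\ge\delta_0^DT$, Lemma 8 gives, for $n\ge4k$,

$$\alpha_n\le CT^{-(D-1)/2}e^{-n/(4T)}\le c_*n^{-(D-1)/2}.$$

Enlarge $c_*$ to cover $n<4k$ and the density bound.

By (P3) and $D\ge2$, every window contains a fresh continuous coordinate. The windows are thus almost surely distinct. Sending $\theta$ to infinity in a generic direction shows that the best loss in hindsight is at most $\sum_t(X_{t,1}-1/2)^2$. By Lemma 9, for large $T$ it is smaller by $c_2T$ with probability at least $c_2/2$. Its expectation is at most $(1/12-c_2^2/2)T$. Every strategy has expected loss at least $\mathcal V^*T$, and (14) proves the claim.

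**Part (ii).** Given $Z^{j-1}$ on a grid of side $\delta_{j-1}$, choose $T_j\ge2^j$ so large that Lemma 9 applies, $\delta_{j-1}^{-D}\le\log T_j$, and $(M,Z^{j-1})$ is typical with probability at least $1-2^{-j}$. Refine with fresh randomness, taking $\eta$ and $\delta'$ from Lemma 9. Round down to a subgrid of side $\delta_j\le\min\{\delta',\delta_{j-1}/2\}$ to obtain $Z^j$. Let $X=\lim_jZ^j$. This process is stationary and has uniform windows.

Apply Lemma 8 repeatedly, from level $j$ down to level $0$. The $\sigma$-algebras of the $Z^j$ increase with $j$ and determine $X$. Hence, for $n\ge4k$ and $0<r<(D-1)/2$,

$$\alpha_n\le C\sum_{j\ge1}\Big(\frac{\log T_j}{T_j}\Big)^{(D-1)/2}e^{-n/(4T_j)}\le C_r\,n^{-r}\sum_{j\ge1}T_j^{\,r}\Big(\frac{\log T_j}{T_j}\Big)^{(D-1)/2}.$$

The last series converges, so $X$ has the required mixing rates. In particular, it is ergodic.

Almost surely, the input is typical at all but finitely many levels. At each such level, the event constructed in Lemma 9 has probability at least $c_2$ given the earlier levels. By Lévy's conditional Borel–Cantelli lemma, it occurs infinitely often. The limit $X$ meets the approximation conditions of Lemma 9 at every level, so (13) holds for infinitely many $T_j$.

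By the ergodic theorem, the lower limit of the best average loss in hindsight is at most $1/12-c_2$. By (14), this is at most $\mathcal V^*-c_1$. □

**Remark 2.** To treat all profiles at once, the proof uses extremely large weights. For the window profile $\kappa(u)=1\{u\le1\}$, polynomial weights suffice in part (ii). Replace $h_t$ in (9) by $\eta(1+z_t)/2$, with $\eta=T^{-6}$. Then $h_t/h_*$ is below one when $Y_t=1$ and above one when $Y_t=0$, by a margin of at least $2^{-T-2}$. Choose $\delta'$ to preserve this margin. The rest of the proof is unchanged, and the kernel used at horizon $T$ has $\|\theta\|\le6T^7$.

## 5 Conclusions

We studied regret against the best kernel in hindsight, for the experts (2) and processes with a bounded window density. For squared loss, $D\ge2$ and tame classes containing the rank-one Mahalanobis kernels, algebraic $\alpha$-mixing guarantees sublinear regret exactly when its exponent exceeds $(D-1)/2$. The threshold is the same for a single linear feature as for a deep network. Above it, the learner also keeps the universal asymptotic guarantee, and the best kernel in hindsight cannot asymptotically beat $\mathcal V^*$. Below it, that kernel can.

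Three questions remain. Our exponent $\gamma$ is small, and we have not determined the optimal rate above the threshold. SKA aggregates very many surrogates, and we give no efficient implementation. Finally, nearest-neighbour experts with a learned metric, and Gaussian experts without the default in (2), compare arbitrarily small similarities with one another. Our tables do not capture such comparisons, and the threshold for these experts may be different.
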